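# Transfer Learning with Moment-Based Quadratic Regularizers: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rückert and Kloft weight the features of an $\ell_2$ regularizer by moments of source classifiers, and they ask whether other parametrizations do better. We consider every rule that computes the weights from the exact $k$-dimensional marginals of the optimal classifier of a random task. This includes all mixed moments of up to $k$ features. We compare the expected Rademacher bound of such a rule, with the radius tuned for each task, to that of the best feature weights. For $m$ features the optimal worst-case ratio is $\Theta(1+(m/k^2)^{1/6})$ for classifiers in the unit ball and $\Theta(1+(m/k^3)^{1/8})$ for classifiers of unit norm. For bounds that may fail on a fixed fraction $\epsilon\le 1/20$ of the tasks, where the rule is allowed $9\epsilon$, the exponents are $1/2$ and $1/4$. For a clipped squared loss and a target sample of size about $m/16$, the lower bounds also hold for the true excess error, even against non-diagonal quadratic regularizers.

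**Keywords:** transfer learning, regularization, lower bounds, moment matching.

## 1 Introduction

A simple way to transfer knowledge between linear classification tasks is to record how large each weight tends to be on the source tasks, and to penalize the typically small weights more heavily on the target task. Rückert and Kloft [9] do this with the $q$th absolute moment of each weight. Without further assumptions on the tasks, their bound does not improve on learning without transfer. They leave open whether the bounds can be improved in special cases and whether a different parametrization would be better.

There are many alternatives. One may transform the moments, combine several exponents, or use correlations between weights, as in [8]. In this paper we determine how far this can go. We call a rule *of order $k$* if it computes the feature weights from the joint laws of at most $k$ weights at a time. We compare its error bound with the bound of the best feature weights for the same task distribution.

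Earlier work suggests that order one or two should suffice. Second moments exactly minimize the expected *squared* regularization norm. This fact underlies multi-task feature learning [2] and the per-coordinate method of Khodak, Balcan and Talwalkar [5]. For ridge regression with random effects, the inverse covariance of the task vectors is an asymptotically optimal penalty under regularity conditions [4]. However, when the regularization strength is tuned for each target, as in [9], the error bound is proportional to the norm and not to its square. We show that moments of any fixed order then lose a polynomial factor. To our knowledge, no such lower bound was known.

Our methods have several precursors. Linial and Nisan [7] used Chebyshev polynomials to show that $k$-wise intersections determine the probability of a union of $m$ events up to a factor $\Theta(m/k^2)$ for $k\le\sqrt m$. Bogdanov et al. [3] relate distributions with equal $k$-wise marginals to polynomial approximation. Our problem is to choose a good regularizer, which turns out to have different exponents than estimating a probability. Agrawal et al. [1] study optimization from one-dimensional marginals, with the worst consistent joint law as benchmark, whereas ours is the true law. Our bound on the prediction error uses the span argument of Warmuth and Vishwanathan [11].

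The contributions are the following. All of them assume data in the unit cube and a bounded Lipschitz loss.

- We determine the optimal worst-case ratio of Rademacher bounds for rules of order $k$, up to constants, for all $m$ and $k$. A constant ratio is possible exactly when $k=\Omega(m^{1/2})$ for classifiers in the unit ball, and when $k=\Omega(m^{1/3})$ for classifiers of unit norm.
- We show that the gap occurs in the true error, for a clipped squared loss. For fixed $k$ and $\epsilon$, good feature weights can learn all but a fraction $\epsilon$ of the tasks from $O(1)$ examples, while any quadratic regularizer chosen from the exact $k$-wise marginals needs $\Omega(m)$ examples on a constant fraction of them.
- For the expected bound and $k=1$, we give optimal rules in closed form. In the unit ball it suffices to scale each feature by the cube root of its first absolute moment.

## 2 Regularization Adaptation from Marginals

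We use the model of [9]. A task is a distribution of examples $(x,y)\in[-1,1]^m\times\{-1,1\}$. The error of $w\in\mathbb R^m$ is $\mathrm{er}(w)=\mathbb E\,\ell(y\,w^\top x)$, where $\ell:\mathbb R\to[0,1]$ is $L$-Lipschitz. Each task has a unique minimizer $w^*$ in the Euclidean unit ball. Tasks are drawn i.i.d., so the source classifiers $w^1,\dots,w^p$ and the optimal target classifier have a common law $P$.

We treat two cases. In the *ball case*, $P$ is any law on the unit ball, as in the analysis of [9]. In the *sphere case*, $P$ is any law on the unit sphere. This case matters because Algorithm 1 of [9] normalizes the source classifiers.

Let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $\bar d=(1/m,\dots,1/m)$. Feature weights $d\in\Delta$ define the regularizer
$$\|w\|_d=\Big(\sum_{j=1}^m w_j^2/d_j\Big)^{1/2},$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. By Cauchy–Schwarz, $\|w\|_d\ge\|w\|_1\ge\|w\|_2$. Up to scale, the regularizer of [9] has $d_j\propto\hat\mu_j^2$ with $\hat\mu_j=\frac1p\sum_i|w^i_j|^q$. We write $d(H)=\sum_{j\in H}d_j$, and $w_H$ for the vector $w$ with all entries outside $H$ set to zero.

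The following standard bound is proved in Appendix A.

**Proposition 1.** *Let $\hat w$ minimize the empirical error on $n$ examples subject to $\|w\|_d\le b$. If $b\ge\|w^*\|_d$, then $\mathbb E\,\mathrm{er}(\hat w)-\mathrm{er}(w^*)\le 2Lb/\sqrt n$.*

With the ideal radius, the guarantee is therefore proportional to $\|w^*\|_d$. We measure it by its mean over the target task, or by a quantile as in [9]:
$$C(P,d)=\mathbb E_{w\sim P}\|w\|_d,\qquad C_\epsilon(P,d)=\inf\{b\ge0:\Pr_{w\sim P}[\|w\|_d>b]\le\epsilon\}.$$
Let $C^*(P)$ and $C^*_\epsilon(P)$ be the infima over $d\in\Delta$.

A *rule of order $k$* is a map $P\mapsto d(P)\in\Delta$ that depends only on the $k$-dimensional marginals of $P$. It knows these marginals exactly and has unlimited computing power. The method of [9] is a rule of order one in the limit $p\to\infty$. A *function of order $k$* is a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. A rule of order $k$ knows the expectation of every such function.

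Finally, let $R(m,k)$ and $R_\epsilon(m,k)$ be the infima of the factors $R$ for which some rule of order $k$ satisfies, respectively,
$$C(P,d(P))\le R\,C^*(P)\qquad\text{or}\qquad C_{9\epsilon}(P,d(P))\le R\,C_\epsilon^*(P)\qquad\text{for all }P.$$

## 3 Theoretical Analysis

**Theorem 1.** *Let $1\le k\le m$ and $0<\epsilon\le1/20$. The optimal ratios are as follows.*

| Case | $s$ | $R(m,k)$ | $R_\epsilon(m,k)$ |
|---|---|---|---|
| ball | $\max(1,m/k^2)$ | $\Theta(s^{1/6})$ | $\Theta(s^{1/2})$ |
| sphere | $\max(1,m/k^3)$ | $\Theta(s^{1/8})$ | $\Theta(s^{1/4})$ |

*The constants are absolute for $R$ and depend only on $\epsilon$ for $R_\epsilon$.*

We prove the lower bounds in Sections 3.1 and 3.2 and extend them to the true error in Section 3.3. The upper bounds follow in Sections 3.4 and 3.5. Both directions use classical properties of Chebyshev polynomials, which are proved in Appendix B.

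**Lemma 1.** *Let $k\ge1$ be an integer.*

*(a) There are $\rho_1,\dots,\rho_k\in[k^{-2},1]$ and reals $\lambda_1,\dots,\lambda_k$ with $\sum_i|\lambda_i|\le4$ such that $g'(0)=\sum_i\lambda_ig(\rho_i)/\rho_i$ for every polynomial $g$ of degree at most $k$ with $g(0)=0$.*

*(b) For $\alpha\in\{\frac12,1\}$ there is a polynomial $\pi_{k,\alpha}$ of degree at most $k-1$ with $\frac23\le(t+k^{-2})^{\alpha}\pi_{k,\alpha}(t)\le\frac43$ for all $t\in[0,1]$.*

### 3.1 Hiding a Block of Relevant Features

In our examples a typical task depends on one feature from a small block. The remaining tasks cancel every trace of this block in the marginals.

Let $N$ and $M$ divide $m'$, and split $\{1,\dots,m'\}$ into $N$ blocks of size $h=m'/N$. For a block $B$, let $U_B$ be the uniform distribution on the unit vectors $\{e_j:j\in B\}$. We write $|z|$ for the number of ones in a binary vector $z$.

**Lemma 2.** *There are nonnegative measures $\nu_B$ on $\{z\in\{0,1\}^{m'}:|z|\le M\}$, all of the same mass $\eta\le8Nk^2/M$, such that*
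$$\int\sqrt{|z|}\,d\nu_B\le 8Nk/\sqrt M$$
*and the $k$-dimensional marginals of $Q_B=(U_B+\nu_B)/(1+\eta)$ do not depend on $B$.*

*Proof.* Take a second, arbitrary partition of the coordinates into $M$ rows of length $r=m'/M$. Let $B(j)$ be the block containing $j$. For $\rho\in[0,1]$ and $\sigma\in\{0,1\}^N$, define a law $\xi_{\rho,\sigma}$ as follows. The rows are independent, each row contains at most one 1, and $\Pr[z_j=1]=\rho\sigma_{B(j)}/r$. Thus $|z|\le M$ always, and $\mathbb E|z|\le\rho M$.

Let $\sigma$ be uniform, take $\rho_i,\lambda_i$ from Lemma 1(a), and set
$$\nu_B=\frac{2N}{M}\sum_{i=1}^k\frac1{\rho_i}\,\mathbb E_\sigma\Big[\big(|\lambda_i|-\lambda_i(2\sigma_B-1)\big)\,\xi_{\rho_i,\sigma}\Big].$$
This measure is nonnegative and has mass $\eta=\frac{2N}M\sum_i|\lambda_i|/\rho_i\le8Nk^2/M$. By Jensen's inequality,
$$\int\sqrt{|z|}\,d\nu_B\le\frac{2N}M\sum_i\frac{|\lambda_i|}{\rho_i}\sqrt{\rho_iM}\le\frac{8Nk}{\sqrt M}.$$

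Now let $f$ depend on at most $k$ coordinates. These meet at most $k$ rows, and the law of each row is affine in $\rho$. Hence $\int f\,d\xi_{\rho,\sigma}$ is a polynomial of degree at most $k$ in $\rho$. At $\rho=0$ it has value $f(0)$ and derivative $\frac1r\sum_j\sigma_{B(j)}(f(e_j)-f(0))$. Define
$$g_B(\rho)=\mathbb E_\sigma\Big[(2\sigma_B-1)\int f\,d\xi_{\rho,\sigma}\Big].$$
Then $g_B(0)=0$. Since $\mathbb E[(2\sigma_B-1)\sigma_{B'}]$ is $1/2$ for $B'=B$ and zero otherwise,
$$g_B'(0)=\frac1{2r}\sum_{j\in B}(f(e_j)-f(0))=\frac M{2N}\Big(\int f\,dU_B-f(0)\Big).$$
Applying Lemma 1(a) to $g_B$ gives
$$\int f\,d(U_B+\nu_B)=f(0)+\frac{2N}M\sum_i\frac{|\lambda_i|}{\rho_i}\,\mathbb E_\sigma\int f\,d\xi_{\rho_i,\sigma},$$
which does not depend on $B$. $\square$

For the sphere case we must make the norm constant. Rescaling $z$ would reveal $|z|$ in every nonzero entry, and one extra coordinate holding the missing norm would reveal it too. We therefore distribute the missing norm by additive secret sharing.

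**Lemma 3.** *Let $M\ge k$. There is a random map that appends to each binary $z$ with $|z|\le M$ a padding of $3k+2$ entries, giving a vector $v$, with the following properties.*

1. *$\|v\|_2^2$ is a constant, which is at most $6M$.*
2. *The padding is nonzero, its nonzero entries are at least $1$, and its law depends only on $|z|$.*
3. *For random $z$, the $k$-dimensional marginals of $z$ determine those of $v$.*

*Proof.* Let $D=\lceil M/k\rceil\le2M/k$. Draw $a_1,\dots,a_k$ independently and uniformly from $\{0,\dots,D-1\}$. Choose $a_{k+1}$ in the same set so that $J=(|z|+\sum_ia_i)/D$ is an integer. Any $k$ of the $a_i$ are then independent, uniform, and independent of $z$. Since $|z|\le kD$, we have $0\le J\le2k$.

Let $\beta$ be uniform among the vectors in $\{0,1\}^{2k+1}$ with exactly $J$ zeros, and set
$$v=(z,\sqrt{a_1},\dots,\sqrt{a_{k+1}},\sqrt D\,\beta).$$
Then $\|v\|_2^2=(2k+1)D\le6M$, and property 2 is clear.

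For property 3, fix values for $k$ coordinates of $v$, of which $i$ belong to $\beta$. Given $(z,a)$, the probability of the prescribed pattern in $\beta$ is a product of $i$ affine functions of $J$. Moreover, $J$ is linear in $(z,a)$. So the conditional probability of the whole pattern is a function of order $k$ of $(z,a)$. Each of its terms involves at most $k$ of the $a_i$, so its expectation is determined by the $k$-dimensional marginals of $z$. $\square$

### 3.2 Lower Bounds

Let $m'$ be the power of two with $m/4<m'\le m/2$. Let $N\ge1$ be the largest power of two satisfying the relevant condition below, and let $M$ be the power of two in the stated interval.

| Criterion | Ball | Sphere | $M$ |
|---|---|---|---|
| mean | $16N^3k^2\le m'$ | $16N^4k^3\le m'$ | $[8N^3k^2,\,16N^3k^2)$ |
| quantile | $16Nk^2\le\epsilon m'$ | $16N^2k^3\le\epsilon m'$ | $[8Nk^2/\epsilon,\,16Nk^2/\epsilon)$ |

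If no such $N$ exists, then $s$ is bounded by a constant, which depends on $\epsilon$ only for the quantile criterion. The lower bound of Theorem 1 is then trivial, since a point mass at $e_1$ shows that all ratios are at least one. Otherwise $\sqrt N$ has the order claimed in Theorem 1, and it suffices to prove the following.

**Theorem 2.** *With the respective value of $N$, we have $R(m,k)\ge\sqrt N/120$ and $R_\epsilon(m,k)\ge\sqrt N/15$.*

*Proof.* In all four settings $M\le m'$, so Lemma 2 applies. In the sphere case we also have $3k+2\le kM\le h\le m'$.

Draw $z\sim Q_B$. In the sphere case, append the padding of Lemma 3. Fill up with zeros to obtain $v\in\mathbb R^m$. Let $P_B$ be the law of $\gamma v$, where $\gamma=M^{-1/2}$ in the ball case and $\gamma$ is the constant $1/\|v\|_2$ in the sphere case. All $P_B$ have the same $k$-dimensional marginals.

We call a draw *planted* if it comes from the component $U_B$. This has probability $\theta=1/(1+\eta)$. By the choice of $M$, we have $\theta\ge1/2$ for the mean criterion and $\theta\ge1-\epsilon$ for the quantile criterion.

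We first exhibit good weights. Let $d^B$ spread mass $1/3$ uniformly over $B$, mass $1/3$ over all coordinates, and mass $1/3$ over the padding (in the ball case, again over all coordinates). The padding contributes at most $3(3k+2)\cdot6M\le90h$ to $\|v\|^2_{d^B}$. Hence
$$\|v\|_{d^B}\le10\sqrt h\quad\text{for planted draws},\tag{1}$$
and $\|v\|_{d^B}\le10\sqrt h+\sqrt{3m|z|}$ for all draws. For the mean criterion, $m<4Nh$ and $M\ge8N^3k^2$ give
$$\mathbb E\|v\|_{d^B}\le10\sqrt h+\sqrt{12Nh}\cdot\frac{8Nk}{\sqrt M}\le20\sqrt h.\tag{2}$$

A rule of order $k$ returns the same $d$ for every $P_B$. Some block has $d(B)\le1/N$, and at least half of its coordinates satisfy $d_j\le2/(Nh)$. For this block,
$$\Pr\big[\|v\|_d\ge\sqrt{Nh/2}\,\big]\ge\theta/2.$$
For the mean criterion this yields $\mathbb E\|v\|_d\ge\frac14\sqrt{Nh/2}$, and we compare with (2). For the quantile criterion, $\theta/2\ge19/40>9\epsilon$. So $C_{9\epsilon}(P_B,d)\ge\gamma\sqrt{Nh/2}$, while $C_\epsilon^*(P_B)\le10\gamma\sqrt h$ by (1). $\square$

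### 3.3 Prediction Error

So far we have compared error bounds. We now show that the gap occurs in the errors themselves, and for a larger class of methods.

A *quadratic learner of order $k$ with $G$ candidates* chooses vectors $c_1,\dots,c_G$ and matrices $\Sigma_1,\dots,\Sigma_G$ from the $k$-dimensional marginals of $P$. Given target inputs $x_1,\dots,x_n$, it outputs a vector in
$$\mathcal V=\operatorname{span}\{c_g,\ \Sigma_gx_i:\ g\le G,\ i\le n\},$$
selected in any way whatever. By the representer theorem, this covers minimizing any empirical loss plus a positive multiple of $(w-c_g)^\top\Sigma_g^{-1}(w-c_g)$, for positive definite $\Sigma_g$. It also covers the constrained form, with ties broken toward the smallest penalty. The regularization strength and the candidate, such as the exponent $q$ in [9], may be tuned perfectly.

By the *excess error* on a task we mean $\mathbb E\,\mathrm{er}(\hat w)-\mathrm{er}(w^*)$, with the expectation over the training sample.

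**Theorem 3.** *In each of the four settings of Theorem 2, take the loss $\ell(t)=\min\{1,(1-t/\gamma)^2/4\}$. There are task distributions $\mathcal T_B$, whose optimal classifiers are unique and have law $P_B$, such that the following holds.*

*(a) Empirical risk minimization with weights $d^B$ and radius $\|w^*\|_{d^B}$ has excess error at most $30\sqrt{m/(Nn)}$. This holds on average over $\mathcal T_B$ in the mean settings, and with probability at least $1-\epsilon$ over $\mathcal T_B$ in the quantile settings.*

*(b) For every quadratic learner of order $k$ with $G(n+1)\le m/16$ there is a block $B$ such that its excess error is at least $1/20$ with probability at least $\theta/2$ over $\mathcal T_B$. Here $\theta/2\ge1/4$ in the mean settings and $\theta/2>9\epsilon$ in the quantile settings.*

*Proof.* The loss is $1/\gamma$-Lipschitz and vanishes only at $\gamma$. We attach a task to each draw $v$.

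Let $I$ be a set of coordinates with $v_I\ne0$, and let $i_0$ be the first index in $I$ with $v_{i_0}\neq0$. For $i\in I$, the *anchor* of $i$ is the point $e_i/v_i$ if $v_i\ne0$, and $e_{i_0}/v_{i_0}+e_i$ otherwise, with label $+1$. The anchors lie in the cube, because nonzero entries of $v$ are at least one. A vector $w$ has zero loss on all of them if and only if $w_I=\gamma v_I$.

- For a non-planted $v\ne0$, the task is uniform on the anchors of $I=\{1,\dots,m\}$.
- For $v=0$, the task is uniform on the points $\pm e_i$ with label $+1$. The average of $\ell(\gamma t)$ and $\ell(-\gamma t)$ is $(1+t^2)/4$ for $|t|\le1$ and at least $1/2$ otherwise. So $0$ is the unique minimizer.
- For a planted draw with $z=e_j$, let $F$ be the set of non-padding coordinates. Let $x$ be uniform in $\{-1,1\}^F$ and zero elsewhere, and let $y=x_j$. Zero loss is equivalent to $w_F=\gamma e_j$. In the sphere case, mix this distribution in equal parts with the uniform distribution on the anchors of the padding.

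In all cases $\gamma v$ is the unique minimizer. Part (a) follows from Proposition 1, inequalities (1) and (2), and $h\le m/(2N)$.

For part (b) we need an elementary estimate. Let $x$ be a uniform sign vector and $\|a\|_2\le1$. Using $\min(1,t)\ge t-t^2/4$ and $\mathbb E(a^\top x)^4\le3\|a\|_2^4$, we get
$$\mathbb E\min\{1,(a^\top x)^2/4\}\ge\tfrac14\|a\|_2^2-\tfrac3{64}\|a\|_2^4\ge\tfrac15\|a\|_2^2.$$
By monotonicity under scaling, the left side is at least $\frac15\min(1,\|a\|_2^2)$ for every $a$.

Let $\Pi$ be the orthogonal projector onto $\{w_F:w\in\mathcal V\}$. On a planted task with index $j$, the estimate gives
$$\mathrm{er}(\hat w)\ge\tfrac1{10}\min\{1,\|e_j-\hat w_F/\gamma\|_2^2\}\ge\tfrac1{10}(1-\Pi_{jj}).\tag{3}$$
The learner chooses the same $c_g$ and $\Sigma_g$ for all $B$. Among planted tasks, the joint law of the padding and the inputs does not depend on $j$ or $B$. Hence neither does the law of $\Pi$, and
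$$\sum_{j\le m'}\mathbb E\,\Pi_{jj}\le G(n+1)\le m'/4.$$
So in some block $B$ the average of $\mathbb E\,\Pi_{jj}$ is at most $1/4$. By Markov's inequality, a planted task of $\mathcal T_B$ satisfies $\mathbb E[\Pi_{jj}\mid\text{task}]\le1/2$ with probability at least $1/2$. Its optimal error is zero, so (3) completes the proof. $\square$

### 3.4 Upper Bounds in the Ball

All upper bounds compare the chosen weights $d$ with arbitrary competing weights $d^*\in\Delta$. We write $\tau$ for $C(P,d^*)$ or $C_\epsilon(P,d^*)$, according to the criterion, and we may assume $\tau<\infty$. For $K>0$, let $H=H_K=\{j:d_j^*>Kd_j\}$ be the set of underweighted features. Then
$$d(H)\le1/K,\qquad\|w_{H^c}\|_d\le\sqrt K\,\|w\|_{d^*}.\tag{4}$$
To control the features in $H$, we balance the weights by a fixed point, in the spirit of Lewis's change of density [6]. Let $\Delta_0=\{d\in\Delta:d_j\ge\frac1{2m}\text{ for all }j\}$.

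**Lemma 4.** *Let $\psi_j(w,d)\ge0$ and $\frac23\psi_j\le\phi_j\le\frac43\psi_j$ for $j\le m$ and $d\in\Delta_0$. Suppose the $\phi_j$ are bounded, continuous in $d$, and of order $k$ in $w$. Then a rule of order $k$ can choose $d\in\Delta_0$ such that*
$$\mathbb E\,\psi_j(w,d)\le4d_jA\quad\text{for all }j,\qquad\text{where }A=\sum_i\mathbb E\,\psi_i(w,d).$$

*Proof.* The continuous functions $\Phi_j(d)=\mathbb E\,\phi_j(w,d)$ are known to the rule. If $\sum_i\Phi_i(d)=0$ for some $d$, choose that $d$. Otherwise Brouwer's theorem gives $d\in\Delta_0$ with $d_j=\frac1{2m}+\Phi_j(d)/(2\sum_i\Phi_i(d))$. Then $\Phi_j\le2d_j\sum_i\Phi_i$, which implies the claim. $\square$

**Theorem 4.** *In the ball case, $R(m,k)\le8s^{1/6}$ and $R_\epsilon(m,k)\le\sqrt{2s+2/\epsilon}$.*

*Proof.* We begin with the mean. Write $\omega_j=w_j/\sqrt{d_j}$. For $\omega_j\ne0$ define
$$t_j=\sum_{i=1}^m\min\{1,\omega_i^2/\omega_j^2\}\in[1,m],\qquad\psi_j=\frac{|\omega_j|}{\sqrt{t_j+m/k^2}},\qquad\phi_j=\frac{|\omega_j|}{\sqrt m}\,\pi_{k,1/2}\Big(\frac{t_j}m\Big),$$
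and let $\psi_j=\phi_j=0$ otherwise. When $\phi_j$ is expanded, each term involves coordinate $j$ and at most $k-1$ others. So Lemmas 1(b) and 4 apply. Let $d$ be the resulting weights.

We need two deterministic estimates. Fix a set $I$, sort its nonzero entries by increasing $|\omega_j|$, and let $\zeta_j$ be the sum of their squares up to and including $j$. Then $\omega_j^2t_j\ge\zeta_j$, so
$$\psi_j\le\frac{\omega_j^2}{\sqrt{\zeta_j}}\le2\Big(\sqrt{\zeta_j}-\sqrt{\zeta_j-\omega_j^2}\Big).$$
The sum telescopes to
$$\sum_{j\in I}\psi_j\le2\|w_I\|_d.\tag{5}$$
Next, $t_j+m/k^2\le2st_j$ and $\omega_j^2t_j\le\|w\|_d^2$. For $w\neq 0$ this gives $\omega_j^2/\|w\|_d\le\sqrt{2s}\,\psi_j$. Since $\|w\|_d=\sum_j\omega_j^2/\|w\|_d$, we obtain
$$\|w\|_d\le\|w_{H^c}\|_d+\sqrt{2s}\sum_{j\in H}\psi_j.\tag{6}$$

By Lemma 4 and (4), $\sum_{j\in H_K}\mathbb E\psi_j\le4A/K$. Taking $K=8$ and using (5) on $H^c$ gives $A\le2\sqrt8\,\tau+A/2$, that is, $A\le8\sqrt2\,\tau$. Now (6) shows, for every $K$,
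$$C(P,d)\le\big(\sqrt K+64\sqrt s/K\big)\tau.$$
The choice $K=16s^{1/3}$ proves the first claim.

We turn to the quantile. For $a\in[0,\infty)^m$ and a set $I$ with $|I|\le k^2$, let
$$X_I=\sum_{j\in I}\min\{1,w_j^2/a_j\},\qquad Y_I=\frac{X_I}{k^2}\,\pi_{k,1}\Big(\frac{X_I}{k^2}\Big).$$
Then $Y_I$ has order $k$, and it lies between $\frac23$ and $\frac43$ times $X_I/(1+X_I)$. Call $a$ *admissible* if $\mathbb EY_I\le8\epsilon/3$ for all such $I$. The admissible set is known to the rule, and it is closed by dominated convergence. It contains $\tau^2d^*/\epsilon$, because for this vector $X_I\le\epsilon$ whenever $\|w\|_{d^*}\le\tau$.

The rule chooses an admissible $a$ of minimal $\ell_1$ norm, so that $\|a\|_1\le\tau^2/\epsilon$. It outputs $d=\frac12(\bar d+a/\|a\|_1)$, or $\bar d$ if $a=0$.

Consider $I=\{j:d_j^*>k^{-2}\}$, which has at most $k^2$ elements. We have $\Pr[X_I\ge1]\le3\,\mathbb EY_I\le8\epsilon$. If $X_I<1$, then no term of $X_I$ is truncated, and so $\|w_I\|_d^2\le2\|a\|_1\le2\tau^2/\epsilon$. Moreover, $\|w_{I^c}\|_d^2\le(2m/k^2)\|w\|_{d^*}^2$, which is at most $2s\tau^2$ with probability at least $1-\epsilon$. A union bound completes the proof. $\square$

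### 3.5 Upper Bounds on the Sphere

On the sphere, observing some coordinates also reveals the norm of all the others. We spend half of the $k$ coordinates on this.

**Theorem 5.** *In the sphere case, $R(m,k)\le15s^{1/8}$ and $R_\epsilon(m,k)\le9s^{1/4}/\sqrt\epsilon$.*

*Proof.* By the *size* of a nonnegative random variable we mean its expectation or its $(1-\epsilon)$-quantile, according to the criterion.

For a set $S$ of $\lfloor k/2\rfloor$ coordinates, let $u=1-\|w_S\|_2^2=\|w_{S^c}\|_2^2$. The rule chooses $S$ to minimize the size of $\sqrt u$. If $S$ held the largest entries of $d^*$, all other entries would be at most $2/k$, and we would have $u\le\frac2k\|w\|_{d^*}^2$. Hence, for the chosen $S$,
$$\sqrt u\ \text{ has size at most }\ \sqrt{2/k}\,\tau.\tag{7}$$
The rule knows the law of $w_S$. It chooses $d'\in\Delta$ for which the size of $\|w_S\|_{d'}$ is within a factor two of the infimum, and thus at most $2\tau$. (If the infimum is zero, $\bar d$ attains it.)

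For the other coordinates, let $\kappa=\lceil k/2\rceil$. For $d\in\Delta_0$ put
$$V_I=\sum_{j\in I\setminus S}w_j^2/d_j,\qquad V=V_{\{1,\dots,m\}}\le2mu,\qquad\Lambda=2mu/\kappa^2\le8mu/k^2.$$
Let $\alpha=1/2$ for the mean and $\alpha=1$ for the quantile. For $j\notin S$ and $u>0$ define
$$\psi_j=\frac{w_j^2/d_j}{(V+\Lambda)^\alpha},\qquad\phi_j=\frac{w_j^2/d_j}{(2mu)^\alpha}\,\pi_{\kappa,\alpha}\Big(\frac V{2mu}\Big),$$
and let both be zero otherwise. Each term of $\phi_j$ involves $S$, the coordinate $j$, and at most $\kappa-1$ others, hence at most $k$ coordinates. The terms are bounded because $w_i^2\le u$ for $i\notin S$.

Let $d$ be given by Lemma 4. The rule outputs $\hat d=(d+d')/2$, which satisfies
$$\|w\|_{\hat d}^2\le2V+2\|w_S\|_{d'}^2.\tag{8}$$

For the mean, put $W=\sqrt{V+\Lambda}$. Then $A=\mathbb E[V/W]$ and $\mathbb E[V_H/W]\le4A/K$. Since $V_{H^c}/W\le\sqrt{V_{H^c}}$, inequality (4) with $K=8$ gives $A\le\sqrt8\,\tau+A/2$, so $A\le6\tau$. Together with (7), this yields
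$$\mathbb EW\le A+\mathbb E\sqrt\Lambda\le6\tau+4\sqrt{m/k^3}\,\tau\le10\sqrt s\,\tau.$$
By (4) and Cauchy–Schwarz, for every $K$,
$$\mathbb E\sqrt V\le\sqrt K\tau+\sqrt{\mathbb E[V_H/W]\;\mathbb EW}\le\big(\sqrt K+16s^{1/4}/\sqrt K\big)\tau.$$
For $K=16s^{1/4}$ the right side is $8s^{1/8}\tau$. So (8) gives $C(P,\hat d)\le\sqrt2\,(8s^{1/8}+2)\tau\le15s^{1/8}\tau$.

For the quantile we have $A\le1$, so $\mathbb E[V_H/(V+\Lambda)]\le4/K$. Take $K=8\sqrt s/\epsilon$. Each of the inequalities
$$V_H\le\frac{V+\Lambda}{2\sqrt s},\qquad V_{H^c}\le K\tau^2,\qquad\Lambda\le16s\tau^2,\qquad\|w_S\|_{d'}\le2\tau$$
fails with probability at most $\epsilon$. This follows from Markov's inequality, (4), (7) and the choice of $d'$, respectively. If all four hold, then
$$V\le2V_{H^c}+\Lambda/\sqrt s\le32\sqrt s\,\tau^2/\epsilon,$$
and (8) gives $\|w\|^2_{\hat d}\le72\sqrt s\,\tau^2/\epsilon$. $\square$

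### 3.6 Discussion

Theorems 2, 4 and 5 together prove Theorem 1. In particular, we obtain the following thresholds.

**Corollary 1.** *The ratio $R(m,k)$ is bounded if and only if $k=\Omega(m^{1/2})$ in the ball case, and if and only if $k=\Omega(m^{1/3})$ in the sphere case. The same holds for $R_\epsilon(m,k)$ with fixed $\epsilon\le1/20$.*

For large $m$, one candidate and $n=\lfloor m/16\rfloor-1$, Theorem 3 separates the true excess errors by a factor $\Omega(\sqrt N)$. This is the order of the corresponding entry in Theorem 1, so the gap is not an artifact of the Rademacher bound.

In the quantile setting for the ball, with $k$ and $\epsilon$ fixed, we have $N=\Theta(m)$. The weights $d^B$ then reach any fixed excess error with $O(1)$ examples on all but a fraction $\epsilon$ of the tasks. A quadratic learner of order $k$ needs $\Omega(m/G)$ examples to get below $1/20$ on a comparable fraction. The missing information is easy to obtain: one source classifier, inspected as a whole, is planted with probability at least $1-\epsilon$ and then reveals $B$.

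## 4 Algorithmic Details

For $k=1$ and the mean criterion, no fixed point is needed. Define
$$\text{ball: }\ d_j(P)\propto(\mathbb E|w_j|)^{2/3},\qquad\text{sphere: }\ d_j(P)\propto(\mathbb Ew_j^2)^{1/2},\tag{9}$$
with uniform weights if all moments vanish. The second rule is the familiar one behind [2,5]. Algorithm 1 applies (9) to a sample of source classifiers.

**Algorithm 1.** *Transfer with roots of moments*

1. Compute the optimal source classifiers $w^1,\dots,w^p$, with empirical law $\hat P$.
2. Compute $d(\hat P)$ by (9) and set $\hat d=(d(\hat P)+\bar d)/2$.
3. Multiply feature $j$ of the target data by $\hat d_j^{1/2}$.
4. Train an $\ell_2$-regularized classifier on the rescaled data.

**Theorem 6.** *Let $R_1=2m^{1/6}$ in the ball case and $R_1=3m^{1/8}$ in the sphere case. The rules (9) satisfy $C(P,d(P))\le R_1C^*(P)$, which is optimal up to a constant among rules of order one. The weights of Algorithm 1 satisfy*
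$$\mathbb E\,C(P,\hat d)\le2R_1\,C^*(P)+\frac{\sqrt2\,m^{3/2}}{p+1}.$$

*Proof.* We use $d^*$, $\tau$ and $H$ as in (4). In the ball case let $\mu_j=\mathbb E|w_j|$ and $Z=\sum_j\mu_j^{2/3}$. We may assume $Z>0$. Hölder's inequality gives $Z^{3/2}\le\sqrt m\,\|\mu\|_1\le\sqrt m\,\tau$. Therefore
$$\mathbb E\|w_H\|_d\le\sum_{j\in H}\mu_j/\sqrt{d_j}=Z^{3/2}d(H)\le\sqrt m\,\tau/K.$$
With $K=m^{1/3}$, (4) gives $C(P,d)\le2m^{1/6}\tau$.

In the sphere case let $Z=\sum_j(\mathbb Ew_j^2)^{1/2}$ and $d'=(d^*+\bar d)/2$. Then $\|w\|_{d'}\le\sqrt{2m}$ and $\|w\|_{d'}\le\sqrt2\|w\|_{d^*}$. By Cauchy–Schwarz, $Z^2\le\mathbb E\|w\|_{d'}^2\le2\sqrt m\,\tau$. Hence
$$\mathbb E\|w_H\|_d^2=Z^2d(H)\le2\sqrt m\,\tau/K.$$
Since $\tau\ge1$, the choice $K=m^{1/4}$ gives $C(P,d)\le(1+\sqrt2)m^{1/8}\tau$. Optimality follows from Theorem 1.

For the last claim, let $w^0$ be the optimal target classifier, and let $\tilde P$ be the empirical law of $w^0,\dots,w^p$. Let $q\in\{1,2\}$ be the moment used in (9). Call an index $i$ *dominant* if $|w^i_j|^q>\frac12\sum_{l=0}^p|w^l_j|^q$ for some $j$. At most $m$ indices are dominant. By exchangeability, $0$ is dominant with probability at most $m/(p+1)$, and in that case we use $\|w^0\|_{\hat d}\le\sqrt{2m}$.

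Otherwise, removing $w^0$ reduces each sum $\sum_l|w_j^l|^q$ by at most half. So $\hat d\ge d(\tilde P)/4$ coordinatewise, and $\|w^0\|_{\hat d}\le2\|w^0\|_{d(\tilde P)}$. Finally, exchangeability and the first claim give
$$\mathbb E\|w^0\|_{d(\tilde P)}=\mathbb E\,C(\tilde P,d(\tilde P))\le R_1\,\mathbb E\,C(\tilde P,d^*)=R_1\tau.\qquad\square$$

The rule of [9] multiplies each feature by the moment itself, and this can be much worse. Let $P$ give mass $1-m^{-1/2}$ to $e_1$ and spread the rest evenly over $e_2,\dots,e_m$. For every $q>0$, the moment $\mu_j$ is the probability of $e_j$. The weights $d_j\propto\mu_j^2$ then have $C(P,d)=m\|\mu\|_2\ge m-\sqrt m$, whereas the weights $(e_1+\bar d)/2$ show that $C^*(P)\le2\sqrt2$. Taking $q=1$ and a cube root thus lowers the worst-case ratio from $\Omega(m)$ to $2m^{1/6}$.

## 5 Discussion and Conclusion

We have determined how close regularizers built from $k$-wise statistics can come to the best feature weights in the model of Rückert and Kloft. A different parametrization does improve the worst-case ratio of error bounds by a polynomial factor. For every fixed $k$, however, a polynomial gap remains, and it is attained by the true prediction error.

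The results have a definite scope. The upper bounds compare Rademacher guarantees at the ideal radius, not the true errors on every task distribution, and we make no claim about the efficiency of the rules for $k>1$. The lower bounds concern quadratic regularizers chosen from population marginals. They do not cover $\ell_1$ regularization, or methods that process each source classifier as a whole, such as minimizing the convex function $d\mapsto\sum_i\|w^i\|_d$. The hard task distributions are specially constructed, and how large the gap is on natural collections of tasks remains an empirical question.

## A Proof of Proposition 1

Let $\hat{\mathrm{er}}$ denote the empirical error, and let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs. The symmetrization and contraction inequalities [10, Lemmas 26.2 and 26.9] state that, for an $L$-Lipschitz loss and a bounded set $\mathcal W$,
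$$\mathbb E\sup_{w\in\mathcal W}\big(\mathrm{er}(w)-\hat{\mathrm{er}}(w)\big)\le\frac{2L}n\,\mathbb E\sup_{w\in\mathcal W}\sum_{i=1}^n\varsigma_iy_iw^\top x_i.$$
Take $\mathcal W=\{w:\|w\|_d\le b\}$. Since $w^*\in\mathcal W$, we have $\mathbb E\,\hat{\mathrm{er}}(\hat w)\le\mathrm{er}(w^*)$, so the left side bounds the excess error. By Cauchy–Schwarz and Jensen's inequality, the expected supremum on the right is at most $b\,(\sum_i\sum_jd_j\,\mathbb Ex_{ij}^2)^{1/2}\le b\sqrt n$. $\square$

## B Proof of Lemma 1

Let $T_k$ be the Chebyshev polynomial of degree $k$.

(a) For $k=1$ take $\rho_1=\lambda_1=1$. For $k\ge2$ let $a=k^{-2}$ and $T(t)=T_{k-1}\big(\frac{1+a-2t}{1-a}\big)$. There are points $a=\rho_1<\dots<\rho_k=1$ with $T(\rho_i)=(-1)^{i-1}$. Let $\lambda_i=\prod_{l\ne i}\rho_l/(\rho_l-\rho_i)$ be the Lagrange coefficients for evaluation at zero. Interpolating the polynomial $g(t)/t$, which has degree at most $k-1$, gives the claimed identity. The sign of $\lambda_i$ is $(-1)^{i-1}$, so interpolating $T$ gives
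$$\sum_i|\lambda_i|=T(0)=T_{k-1}\Big(\frac{k^2+1}{k^2-1}\Big)=\cosh\Big((k-1)\ln\frac{k+1}{k-1}\Big)\le\cosh2<4.$$

(b) For $a\ge k^{-2}$ define
$$f_a(t)=\frac1{t+a}\Big(1-\frac{T_k(1-2t)}{T_k(1+2a)}\Big).$$
The bracket vanishes at $t=-a$, so $f_a$ is a polynomial of degree at most $k-1$. By convexity of $T_k$ on $[1,\infty)$, we have $T_k(1+2a)\ge1+2ak^2\ge3$. Hence $\frac23\le(t+a)f_a(t)\le\frac43$ on $[0,1]$, and we can take $\pi_{k,1}=f_{k^{-2}}$.

For $\alpha=1/2$, use the identity $c^{-1/2}=\frac2\pi\int_0^\infty(c+\lambda^2)^{-1}d\lambda$ for $c>0$, and set
$$\pi_{k,1/2}(t)=\frac2\pi\int_0^\infty f_{k^{-2}+\lambda^2}(t)\,d\lambda.$$
On $[0,1]$ this is a pointwise limit of polynomials of degree at most $k-1$, so it is such a polynomial. Integrating the bounds on $f_a$ gives the claim. $\square$
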